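# A Square-Root Law for Short-term Fair Scheduling in Multi-cell Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a single cell, any temporal shares that are achievable in the long run can be delivered in a window of $s$ time-slots with a shortfall of less than one slot per user. This work studies the worst-case shortfall when cells interfere according to a conflict graph. For hexagonal networks with at most $n$ cells, it equals $\sqrt m$ up to a power of $\log m$, where $m=\min(n,s)$. Consequently, demands with slack $\epsilon$ need windows of length $\epsilon^{-2+o(1)}$ in the worst case, and this length suffices for hexagonal networks of every size. For conflict graphs that exclude a fixed minor and have degree at most a fixed $\Delta\ge3$, the worst-case shortfall is bounded if the minor is planar, and is $s^{1/2+o(1)}$ otherwise. For every sufficiently large fixed $s$, it is NP-hard to come within $\sqrt s/\mathrm{polylog}(s)$ slots of exactly feasible quotas in a hexagonal network, whereas a shortfall of $O(\sqrt{s\log s})$ is attainable in polynomial time. On graphs of polynomial growth, with i.i.d. Lipschitz utilities, an online threshold based strategy attains the latter shortfall and loses at most $1/s$ in utility per user.

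## I. Introduction

An opportunistic scheduler favors users whose channels are currently good. Temporal fairness limits this preference by promising each user a fraction of the time-slots [2]. The promise prevents starvation only if it is kept within a short window [3]. It is therefore important to know how long a window must be before long-term shares can be delivered inside it.

Shahsavari, Shirani and Erkip [1] studied this question for one cell in which any $N_{max}$ users may be active together. They characterized the feasible window-lengths and gave a scheduler that checks, in each slot, whether the remaining demands can still be met. In their setting the only obstacle is rounding, which costs less than one slot per user. Demands with slack $\epsilon$ can thus be met in every window of length at least $1/\epsilon$. They proposed multi-cell networks as a direction for further work. Long-term temporal fairness with coordinated muting of cells is treated in [4].

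When interference is described by a conflict graph, a schedule is a multicoloring and the long-term problem is its fractional relaxation. Independent sampling shows that windows of length $O(\epsilon^{-2}\log n)$ suffice for $n$ users; see, e.g., [7]. Exact fractional solutions can require very large denominators [8], [9], but this does not show what a given slack permits. For the hexagonal layout, multicoloring is the classical channel assignment problem. It has a $4/3$-approximation up to rounding [5], [6], and McDiarmid and Reed [5] proved that deciding whether three channels suffice is NP-complete. That result rules out exact algorithms only. We know of no earlier growing lower bound, for this layout, on either the additive integrality gap or the additive error of efficient algorithms.

We find both quantities up to logarithmic factors. The results are as follows.

- In hexagonal networks of unrestricted size, the worst-case shortfall in a window of length $s$ is $s^{1/2+o(1)}$. There are demands with slack $\epsilon$ for which no window shorter than $\epsilon^{-2+o(1)}$ is feasible (Theorems 1 and 2).
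- For bounded-degree conflict graphs excluding a fixed minor, the worst-case shortfall is either bounded or $s^{1/2+o(1)}$ (Theorem 2).
- For each fixed large $s$, the best shortfall that a polynomial-time algorithm can guarantee on feasible hexagonal instances is $\sqrt s$ up to logarithmic factors, unless P $=$ NP (Theorem 3 and Corollary 2).
- On graphs of polynomial growth, with i.i.d. Lipschitz utilities, an online strategy has shortfall $O(\sqrt{s\log s})$ for every channel realization. It retains the long-term utility up to $1/s$ per user (Theorem 4).

The lower bounds are the main contribution. They concern worst-case demands. Square-root errors are familiar from discrepancy theory [10], where each constraint may involve all the variables. In a planar network, however, a scheduler can use different solutions in different regions and pay only along the borders. Proposition 3 shows that this freedom gains only logarithmic factors. It extends inequalities of Kashin type [11] to vectors that vary over the plane, and rests on the balance between random fields and boundaries noticed by Imry and Ma [12]. The hardness proof also uses masking, as in private circuits [13]. The upper bounds draw on Baker's shifting method [14] and on max-weight scheduling [15]. Polynomial growth was used for low-delay scheduling in [16].

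Sections II and III give the notation and the model. Section IV determines the shortfall and proves hardness. Section V presents the scheduling strategy, and Section VI concludes.

## II. Notation

We write $[n]=\{1,\dots,n\}$ and $x^+=\max(x,0)$. The indicator vector of a set $I$ is $\mathbf 1_I$, and $\mathbf 1$ is the all-ones vector. Logarithms are natural unless a base is shown. A *quadratic* is a polynomial of degree at most two over $\mathbb F_2$. In real inner products, its values are read as the numbers $0$ and $1$. The letters $c$ and $C$ denote positive constants which may change between occurrences. They are absolute unless a dependence is stated.

## III. Problem Formulation

**Definition 1 (Network).** A network is a graph $G$ on the users $[n]$, in which adjacent users cannot be active together. The set $\mathsf V$ of *virtual users* consists of the independent sets of $G$. The *long-term region* is $\Lambda(G)=\mathrm{conv}\{\mathbf 1_I:I\in\mathsf V\}$.

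A network is *hexagonal* if it is a finite induced subgraph of the triangular lattice. We identify this lattice with $\mathbb Z^2$, where two points are adjacent if they differ by $\pm(1,0)$, $\pm(0,1)$ or $\pm(1,-1)$. Each vertex is a cell with one user. The lattice is 3-colorable, so $\frac13\mathbf 1\in\Lambda(G)$ for hexagonal $G$.

**Definition 2 (Shortfall).** A schedule of length $s$ is a sequence $I_1,\dots,I_s\in\mathsf V$. Let $N_i$ be the number of slots in which it activates user $i$. The shortfall of $G$ is
$$\sigma(G,s)=\sup_{w\in\Lambda(G)}\ \min_{I_1,\dots,I_s}\ \max_{i\in[n]}\,(sw_i-N_i)^+ .$$

**Definition 3 (Feasible Window).** The window-length $s$ is feasible for the lower demand vector $\underline w\ge0$ if some schedule of length $s$ has $N_i\ge s\underline w_i$ for all $i$. The vector $\underline w$ has *slack* $\epsilon$ if $\underline w+\epsilon\mathbf 1\in\Lambda(G)$.

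If $\sigma(G,s)\le\epsilon s$, then $s$ is feasible for all demands with slack $\epsilon$. A user can always be muted, so upper demands $\overline w_i$ would only add the feasibility conditions $\lceil s\underline w_i\rceil\le\lfloor s\overline w_i\rfloor$. We take $\overline w=\mathbf 1$ throughout.

**Definition 4 (System Utility).** The utilities $R_t:\mathsf V\to\mathbb R$ are i.i.d. over $t$. They satisfy $R_t(\emptyset)=0$ and the Lipschitz condition $|R_t(I)-R_t(J)|\le|I\triangle J|$. An online strategy chooses $I_t$ after observing $R_1,\dots,R_t$, and its utility is $\frac1s\sum_t\mathbb E R_t(I_t)$. The long-term optimum $U^*(w)$ is the supremum of $\mathbb E R_1(J)$ over random virtual users $J$, which may depend on $R_1$, with $P(i\in J)\ge w_i$ for all $i$.

Utilities are used only in Section V. In particular, the lower bounds apply even to schedulers that know all future channels.

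## IV. Characteristics of Short-term Schedules

### A. Upper Bounds on the Shortfall

A *tree-partition* is a partition of the users whose quotient graph is a forest. A *layering* is a partition into integer-indexed layers such that each edge joins equal or consecutive layers. We use four known facts.

- **(F1)** If $H$ is planar, then $H$-minor-free graphs have bounded treewidth [17].
- **(F2)** A graph with treewidth less than $\tau$ and degree at most $\Delta\ge1$ has a tree-partition with parts of size at most $C\tau\Delta$ [18].
- **(F3)** An $H$-minor-free graph of degree at most $\Delta\ge1$ has a layering in which any $\ell$ consecutive layers induce treewidth less than $C_H\Delta\ell$ [19, Lemma 12 and Theorem 19].
- **(F4)** In a product of $s$ finite probability spaces, let $P(\Omega)\ge1/2$. Then the Hamming distance to $\Omega$ exceeds $\rho$ with probability at most $2e^{-\rho^2/s}$. This follows from the bounded differences inequality [20].

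**Proposition 1.** *If $G$ has a tree-partition with parts of size at most $p$, then $\sigma(G,s)\le2^p+4^p$ for all $s$.*

*Proof.* Let $J$ be a random virtual user with $\mathbb E\mathbf 1_J=w$. For a part $A$, let $\pi_A$ be the law of $J\cap A$. Round each entry of $s\pi_A$ up or down to obtain an integer histogram $h_A$ of total $s$.

Root each tree, and let $A'$ be a child of $A$. Multiply the joint law of $(J\cap A,J\cap A')$ by $s$ and round down. The resulting matrix is supported on compatible pairs of patterns and has total at least $s-4^p$. Its row and column sums are at most $h_A$ and $h_{A'}$. Hence, given any arrangement of $h_A$ in the $s$ slots, we can arrange $h_{A'}$ with conflicts in at most $4^p$ slots.

Do this from the roots downward. Then mute each part in the slots where it conflicts with its parent. Rounding costs each user at most $2^p$ slots, and muting costs at most $4^p$. ∎

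**Proposition 2.** *If $G$ is $H$-minor-free with degree at most $\Delta$, then $\sigma(G,s)\le C_{H,\Delta}\sqrt{s\log s}$ for all $s\ge2$.*

*Proof.* Let $\ell=\lceil\sqrt s\rceil$ and take the layering in (F3). For $m\in\mathbb Z$, strip $m$ consists of the layers $m\ell,\dots,(m+2)\ell-1$. By (F2), each strip has a rooted tree-partition with parts of size at most $p=C_{H,\Delta}\ell$. Each part has at most $p\Delta$ children. Choose $\rho=C_{H,\Delta}\sqrt{s\log s}$ large enough that
$$ps^2e^{-2\rho^2/s}\le\tfrac14,\qquad 2p\Delta e^{-\rho^2/s}\le\tfrac14 .$$

We first schedule one strip. Give $\mathsf V^s$ the law of $s$ independent copies of a virtual user $J$ with $\mathbb E\mathbf 1_J=w$. Call a sequence *good for $A$* if, on every interval $\mathcal T\subseteq[s]$, it activates each $i\in A$ at least $|\mathcal T|w_i-\rho$ times. By Hoeffding's inequality, this has probability at least $3/4$.

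Working from the leaves upward, let $\Omega_A$ consist of the sequences that are good for $A$ and lie within distance $\rho$ of $\Omega_{A'}$ for every child $A'$. By (F4) and induction, $P(\Omega_A)\ge1/2$. We can therefore choose sequences $J^A\in\Omega_A$, from the roots downward, so that each differs from its parent's sequence in at most $\rho$ slots. Part $A$ is muted in those slots and otherwise activates $J^A_t\cap A$. This is a schedule for the strip with shortfall at most $2\rho$ on every interval.

To combine the strips, put $o_t=\lfloor(t-1)/\ell\rfloor\in\{0,\dots,\ell-1\}$. In slot $t$, mute the layers congruent to $o_t$ modulo $\ell$. The layers strictly between $m\ell+o_t$ and $(m+1)\ell+o_t$ follow strip $m$. Each user follows at most two strips, each on an interval, and is otherwise muted for at most $\ell$ slots. Its shortfall is at most $4\rho+\ell$. ∎

### B. An Inequality on the Square Grid

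Let $k\ge2$, $q=2^k$ and $X=\mathbb F_2^k\times\mathbb F_2^j$, where $j\in\{0,3\}$. Points of $X$ are written $\omega=(x,b)$. Define
$$\mathcal Z=\Big\{\mu\in\mathbb R^X:\ \sum_x\mu(x,b)=0\text{ for every }b\Big\}.$$
A quadratic $P$ on $X$ is *balanced* if $(-1)^P\in\mathcal Z$. For vectors $\mu_v$ indexed by a square grid, let $\mathrm{TV}(\mu)$ be the sum of $\|\mu_v-\mu_{v'}\|_1$ over the grid edges $vv'$.

The next proposition says that one linear measurement per grid point controls the whole family $(\mu_v)$, up to its variation.

**Proposition 3.** *There are an integer $L\le C\sqrt q$ and balanced quadratics $P_v$, $v\in[L]^2$, such that the functions $f_v=(-1)^{P_v}$ satisfy*
$$\sum_v\|\mu_v\|_2\le5\sum_v|\langle\mu_v,f_v\rangle|+Ck^{3/2}\,\mathrm{TV}(\mu)\tag{1}$$
*for every family of vectors $\mu_v\in\mathcal Z$.*

*Proof.* **Step 1: one random quadratic.** Choose a nonzero $u\in\mathbb F_2^k\times\{0\}$ uniformly, and a linear form $\phi$ with $\phi(u)=1$. Let $P'$ be a uniformly random quadratic on $X/\{0,u\}$. Put $P=\phi+P'$ and $f=(-1)^P$. Since $P(\omega+u)=P(\omega)+1$, the quadratic $P$ is balanced.

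Given $u$, the values of $P'$ are uniform and 4-wise independent. To see this, it suffices to find a quadratic that is $1$ at the origin and $0$ at three other given points. Take a linear form $\phi_1$ equal to $1$ at two of these points, and a form $\phi_2$ equal to $1$ at the third. Then $(1+\phi_1)(1+\phi_2)$ is such a quadratic.

Fix $\mu\in\mathcal Z$. Given $u$, the variable $\langle\mu,f\rangle$ is a weighted sum of 4-wise independent signs. Its second moment is
$$V_u=\|\mu\|_2^2-\sum_\omega\mu(\omega)\mu(\omega+u)\le2\|\mu\|_2^2,$$
and its fourth moment is at most $3V_u^2$. By Hölder's inequality, its first absolute moment is at least $\sqrt{V_u/3}$.

The sums $\sum_\omega\mu(\omega)\mu(\omega+u)$ add up to zero over all $u\in\mathbb F_2^k\times\{0\}$, and the term $u=0$ is nonnegative. Thus $\mathbb EV_u\ge\|\mu\|_2^2$. For $\mu\neq0$ we have $\sqrt{V_u}\ge V_u/(\sqrt2\|\mu\|_2)$, and so
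$$\mathbb E|\langle\mu,f\rangle|\ge\|\mu\|_2/\sqrt6.\tag{2}$$

**Step 2: symmetrization.** Let $L$ be the least power of two with $L\ge20\sqrt{|X|}$. Choose the $P_v$ independently as in Step 1. For $\theta>0$, let $\mathcal M$ be the set of families in $\mathcal Z$ with $\sum_v\|\mu_v\|_2=1$ and $\mathrm{TV}(\mu)\le\theta$.

Let $\xi_v$ be independent uniform signs. The contraction principle [21, Ch. 4] states that $\mathbb E\sup_a\sum_v\xi_v|a_v|\le\mathbb E\sup_a\sum_v\xi_va_v$ when $a$ ranges over a bounded set. Together with symmetrization, it gives
$$\mathbb E\sup_{\mathcal M}\sum_v\big(\mathbb E|\langle\mu_v,f_v\rangle|-|\langle\mu_v,f_v\rangle|\big)\le2\,\mathbb E\sup_{\mathcal M}\sum_v\xi_v\langle\mu_v,f_v\rangle.\tag{3}$$

**Step 3: dyadic decomposition.** For a dyadic subsquare $Q$ of $Q_0=[L]^2$, let $\mu_Q$ be the average of $\mu_v$ over $Q$. Let $\hat Q$ be the parent of $Q$, and let $S_Q=\sum_{v\in Q}\xi_vf_v$. Telescoping yields
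$$\sum_v\xi_v\langle\mu_v,f_v\rangle=\langle\mu_{Q_0},S_{Q_0}\rangle+\sum_{Q\ne Q_0}\langle\mu_Q-\mu_{\hat Q},S_Q\rangle.\tag{4}$$
On $\mathcal M$ we have $\|\mu_{Q_0}\|_2\le L^{-2}$. Also $\mathbb E\|S_{Q_0}\|_2\le L\sqrt{|X|}$. The first term in (4) therefore has expected supremum at most $1/20$.

Let $Z=\max_Q\|S_Q\|_\infty/\sqrt{|Q|}$. This is the largest absolute value among at most $2L^2|X|$ normalized sums of independent signs, so $\mathbb EZ\le C\sqrt k$.

Consider a square $W$ of side $2\ell$ and its four children $Q$. Join each ordered pair of points of $W$ by a horizontal path followed by a vertical one. Each edge is used at most $(2\ell)^3/2$ times. Hence
$$\ell^2\sum_Q\|\mu_Q-\mu_W\|_1\le\frac1{(2\ell)^2}\sum_{v,v'\in W}\|\mu_v-\mu_{v'}\|_1\le\ell\,\mathrm{TV}_W,$$
where $\mathrm{TV}_W$ counts only the edges inside $W$. Since $\|S_Q\|_\infty\le Z\ell$, these four children contribute at most $Z\,\mathrm{TV}_W$ to (4). This cancellation of $\ell$ is where the two dimensions of the grid are used.

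Summing over all scales, the second term in (4) is at most $Z\theta\log_2L$. With $\theta=ck^{-3/2}$, its expected supremum is at most $1/20$.

The right side of (3) is thus at most $1/5$. By (2), some choice of the $P_v$ has
$$\sum_v|\langle\mu_v,f_v\rangle|\ge\frac1{\sqrt6}-\frac15>\frac15$$
throughout $\mathcal M$. Inequality (1) follows by homogeneity, with $1/\theta$ as the coefficient of $\mathrm{TV}$. ∎

### C. Hexagonal Networks that Evaluate Quadratics

We build networks with designated cliques, called *tight*. An independent set is *valid* if it meets every tight clique.

A *tile* is a translate of the rhombus $\{0,\dots,T\}^2$ by a vector in $T\mathbb Z^2$. It has two *ports* on each side, at one third and two thirds of the side, and one interior *output* cell. Adjacent tiles have two ports in common. A *rule* is a set of allowed $0/1$ patterns on these nine cells. The following embedding is of the standard kind used in [5].

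**Proposition 4.** *For a suitable constant $T$, every rule has a hexagonal network inside the tile, containing the ports and the output, with these properties.*

1. *Each cell has at most three neighbors and lies in at least one and at most four tight cliques. The only boundary cells are the ports, and each has one neighbor.*
2. *A pattern on the ports and the output extends to a valid set if and only if the rule allows it.*

*Proof.* Draw a NAND circuit deciding the rule inside the tile, with its inputs at the nine cells. Replace each crossing by a planar crossover made of NAND gates [22].

Represent each wire, including its branches, by a tree of tight edges with degree at most three, in which any port is a leaf. A valid set contains exactly one color class of this tree. Each cell of the tree therefore carries the wire's bit or its complement. Force the result of the circuit to be $1$ by a tight singleton.

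For a gate $z=\neg(x\wedge y)$, join cells carrying $\neg z$ to a cell carrying $\neg x$ and to a cell carrying $\neg y$, by two non-tight edges. Also add a tight triangle, and join its corners by non-tight edges to cells carrying $x$, $y$ and $z$. The two edges say that $z=0$ implies $x=y=1$. The triangle says that $x,y,z$ are not all $1$. Together they enforce exactly the gate. Making all attachments at new leaves of the trees gives a plane graph of degree at most three.

An edge outside the triangles may be replaced by any path of odd length. All edges of the path are made tight except the last, which keeps the status of the original edge. This preserves the valid patterns.

Now regard each triangle as a point. Draw the edges as polygonal curves with rational breakpoints, following lattice directions, turning by $60^\circ$, and meeting at $120^\circ$. After magnification these curves are induced lattice paths. Two local changes, used up to lattice symmetries, complete the embedding.

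- At a branch point $(0,0)$ with arms in directions $(1,0),(0,-1),(-1,1)$, replacing the cell $(-1,1)$ by $(0,1),(-1,2)$ restores the triangle.
- On a horizontal stretch, replacing $(0,0)$ by $(-1,1),(0,1)$ lengthens the path by one, which corrects its parity.

There are finitely many rules, so a common magnification serves them all. ∎

We assemble tiles into a *block*, which holds a word $\omega\in\mathbb F_2^\kappa$ and evaluates a quadratic
$$P(\omega)=p_0+\sum_{i\le j\le\kappa}p_{ij}\omega_i\omega_j.$$
Let $\kappa'$ be the least even integer greater than $\kappa$, and set all other $p_{ij}$ to zero. The block is a $\kappa'\times\kappa'$ array of tiles. On each side of a tile, one port is used for data and the other for a running sum, called the *carry*. The rules are as follows.

*Data.* In tile $(i,j)$, the left and right data ports agree and give its row bit. The top and bottom data ports agree and give its column bit. These two bits are equal if $i=j$. Rows and columns beyond $\kappa$ carry zero. A valid block thus carries $\omega_i$ on row $i$ and on column $i$.

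*Carry.* Fix a directed Hamiltonian cycle through the tiles. In every tile except the corner $(\kappa',\kappa')$, the outgoing carry is the incoming carry plus $p_{ij}\omega_i\omega_j$. The corner's outgoing carry is free and is called the *mask*. The corner's output is the sum of its two carries and $p_0$, which equals $P(\omega)$. All unused ports and outputs are zero.

Blocks are placed in a rectangular grid. Adjacent blocks *share* coordinate $i$ if its row or column continues across their border. Otherwise the border port is exempted from the agreement rule and set to zero.

Block $v$ has a quadratic $P_v$, an output cell $o(v)$ in its corner tile, and at most $B=C\kappa^2$ cells, where $B$ is an integer. Each cell lies in at most two blocks, and the whole network has degree at most three. Fix one valid extension of each allowed pattern of each tile. Then any masks, together with any words that agree on shared coordinates, determine a valid set. We call it *standard*.

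**Proposition 5.** *Suppose that $w$ sums to one on every tight clique. For a schedule of length $s$, put $\delta_i=(sw_i-N_i)^+$, and let $D_v$ be the sum of $\delta_i$ over block $v$. Let $h_v$ be the histogram of the $s$ words held by block $v$, counting the zero word when the block is not valid. Then*
$$|\langle h_v,P_v\rangle-sw_{o(v)}|\le5D_v.\tag{5}$$
*Moreover, the words of adjacent blocks $v,v'$ agree on their shared coordinates in all but at most $4(D_v+D_{v'})$ slots.*

*Proof.* A tight clique $K$ is missed in exactly $s-\sum_{i\in K}N_i\le\sum_{i\in K}\delta_i$ slots. Block $v$ therefore fails to be valid in at most $4D_v$ slots. This proves the last claim, and shows that $|\langle h_v,P_v\rangle-N_{o(v)}|\le4D_v$.

For $i$ in a tight clique $K$,
$$-\delta_i\le N_i-sw_i\le\sum_{j\in K\setminus\{i\}}\delta_j.$$
Hence $|N_{o(v)}-sw_{o(v)}|\le D_v$, and (5) follows. ∎

### D. The Square-Root Law

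**Proposition 6.** *For every $k\ge2$ there is a hexagonal network $G_k$, of degree at most three and with $n\le Ck^22^k$ cells, with the following property. For each distribution $\pi$ on $\mathbb F_2^k$ there is $w\in\Lambda(G_k)$ such that every schedule, of any length $s$, satisfies*
$$\frac1n\sum_i(sw_i-N_i)^+\ge ck^{-7/2}\min_h\|h-s\pi\|_2.\tag{6}$$
*The minimum is over integer histograms $h$ of total $s$.*

*Proof.* Use $L\times L$ blocks with $\kappa=k$, sharing all coordinates. Assign them the quadratics of Proposition 3 with $j=0$. Draw $x$ from $\pi$, and take the standard set with every word equal to $x$ and all masks zero. Let $w$ be its expected indicator vector.

Given a schedule, put $\mu_v=h_v-s\pi\in\mathcal Z$. Since $f_v=1-2P_v$, Proposition 5 gives
$$|\langle\mu_v,f_v\rangle|\le10D_v,\qquad \mathrm{TV}(\mu)\le32\sum_vD_v.$$
By (1),
$$L^2\min_h\|h-s\pi\|_2\le Ck^{3/2}\sum_i\delta_i.$$
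Finally, $n\le Ck^2L^2$. ∎

**Theorem 1.** *Hexagonal networks satisfy the following.*

*(a) Let $m=\min(n,s)$ be sufficiently large. The maximum of $\sigma(G,s)$ over hexagonal $G$ with at most $n$ cells satisfies*
$$\frac{c\sqrt m}{\log^{9/2}m}\le\max_G\sigma(G,s)\le C\sqrt{m\log m}.$$

*(b) Let $0<\epsilon\le1/3$. Every $s\ge C\epsilon^{-2}\log(1/\epsilon)$ is feasible for all demands with slack $\epsilon$ in all hexagonal networks. There are a hexagonal network and demands with slack $\epsilon$ for which no $s\le c\epsilon^{-2}/\log^7(1/\epsilon)$ is feasible.*

*Proof.* Hexagonal networks are planar with degree at most six. Proposition 2 thus gives the upper bound in (b), and that in (a) when $s\le n$.

Suppose $s>n$. By Carathéodory's theorem, $w$ is a convex combination of $n+1$ virtual users, with weights $\gamma_j$. Activate the $j$th of them for $\lfloor s\gamma_j\rfloor$ slots. There remain $s'\le n$ slots, and the remaining demand lies in $s'\Lambda(G)$. Apply Proposition 2 to this remainder; the case $s'\le1$ is trivial.

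For the lower bound in (a), let $q=2^k$ be the largest power of two such that $q\le s$ and $Ck^2q\le n$, with $C\geq1$ as in Proposition 6. Then $k\le\log_2m$ and $q\ge cm/\log^2m$. Put $\pi(x)=1/(2s)$ for $x\ne0$, with the remaining mass at zero. Every integer histogram is at distance at least $\frac12\sqrt{q-1}$ from $s\pi$. Hence (6) gives
$$\sigma(G_k,s)\ge c\sqrt q\,k^{-7/2}.\tag{7}$$

For the lower bound in (b), let $q$ be the least power of two with $q\ge2\epsilon^{-2}$, and let $\pi$ be uniform. The demands $\underline w=(1-3\epsilon)w$ have slack $\epsilon$, because $\frac13\mathbf 1\in\Lambda(G_k)$. If $s\le q/2$, every histogram satisfies
$$\|h-s\pi\|_2^2\ge s-s^2/q\ge s/2.$$
If such an $s$ is feasible, then (6) forces $3\epsilon s\ge ck^{-7/2}\sqrt s$, so $s\ge c\epsilon^{-2}k^{-7}$. Any other feasible $s$ exceeds $q/2\ge\epsilon^{-2}$. ∎

**Remark 1.** By (6), the lower bound holds for the average shortfall over the cells of $G_k$, and not only for the worst cell. Theorem 1(b) also holds for a complete rhombus of cells: give the omitted cells demand zero.

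**Theorem 2.** *Fix a graph $H$ and $\Delta\ge3$. Let $\sigma_{H,\Delta}(s)$ be the supremum of $\sigma(G,s)$ over $H$-minor-free networks of degree at most $\Delta$. If $H$ is planar, then $\sigma_{H,\Delta}$ is bounded. Otherwise, for all large $s$,*
$$\frac{c\sqrt s}{\log^{7/2}s}\le\sigma_{H,\Delta}(s)\le C_{H,\Delta}\sqrt{s\log s}.$$

*Proof.* For planar $H$, combine (F1), (F2) and Proposition 1. For nonplanar $H$, the upper bound is Proposition 2. In this case the planar networks $G_k$ are $H$-minor-free, and (7) applies with $s/2<q\le s$. ∎

For integer quotas $a=(a_i)$, let $\chi(G,a)$ be the least length of a schedule with $N_i\ge a_i$ for all $i$. Let $\chi_f(G,a)$ be the least real $\tau$ with $a\in\tau\Lambda(G)$. These are the optimal values of channel assignment and of its fractional relaxation.

**Corollary 1.** *Every hexagonal instance with $\chi_f\ge2$ satisfies $\chi\le\chi_f+C\sqrt{\chi_f\log\chi_f}$. For every large $s$, some hexagonal instance has $\chi_f\le s$ and $\chi\ge s+c\sqrt s/\log^{7/2}s$.*

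*Proof.* A shortfall of $\rho$ is repaired in $3\lceil\rho\rceil$ further slots by cycling through the three color classes. Proposition 2 with $s=\lceil\chi_f\rceil$ then gives the first claim.

For the second, take $a_i=\lfloor sw_i\rfloor$ in the instance of (7), with $s/2<q\le s$. If $s+r$ slots meet these quotas, then the first $s$ of them have shortfall at most $r+1$ for $w$. ∎

### E. Hardness of Approximate Feasibility

We next show that an error of the same order is computationally unavoidable even when a perfect schedule exists.

**Theorem 3.** *Fix any sufficiently large $s$, and put $r=\lfloor c\sqrt s/\log^{7/2}s\rfloor$. Given a hexagonal network of degree at most three and integer quotas $a$, it is NP-hard to distinguish between these cases:*

1. *Some schedule of length $s$ has $N_i\ge a_i$ for all $i$.*
2. *Every schedule of length $s$ has $N_i<a_i-r$ for some $i$.*

*In particular, it is NP-hard to distinguish $\chi(G,a)\le s$ from $\chi(G,a)>s+r$.*

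The quotas must be computed without knowing a satisfying assignment. We therefore store each truth value in a correlation between rows that no single tile sees.

*Proof.* **Step 1: a grid of equations.** Take a 3-SAT formula in which no clause contains a variable twice. Form a grid of *sites*, with a row for each variable and a column for each clause. Each site holds three bits $b=(b_1,b_2,b_3)$.

Horizontal neighbors must agree on $b_1$, the value of the variable. The other two bits are an incoming and an outgoing flag, meaning that the clause is not yet satisfied. The outgoing flag is $b_3$ in odd rows and $b_2$ in even rows. It must agree with the same bit of the site below.

Each site has a quadratic equation $E(b)=0$, namely $\mathrm{out}=\mathrm{in}\cdot\psi(b_1)$. Here $\psi(b_1)$ is $0$ if this value of the variable satisfies the clause, and $1$ otherwise. In the first row, replace "in" by $1$. In the last row, replace "out" by $0$. The system is solvable exactly when the formula is satisfiable.

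**Step 2: the network.** Let $q=2^k$ satisfy $s/2<q\le s$. Blocks hold words $(x,y)\in\mathbb F_2^k\times\mathbb F_2^3$. Define
$$b_i=y_i+x_{2i-1}+x_{2i},\qquad i=1,2,3.\tag{8}$$
The rows of a block carry the coordinates of $(x,y)$, but we express quadratics and histograms in the coordinates $(x,b)$. This linear change preserves degrees.

Replace each site by a *patch* of $(L+1)\times(L+1)$ blocks. An $L\times L$ subsquare of *test blocks* evaluates the quadratics of Proposition 3 with $j=3$. The remaining *equation blocks* evaluate the site's quadratic $E$. Within a patch, all coordinates are shared. Adjacent patches share $x$ and the coordinate $y_i$ for which their sites must agree on $b_i$.

**Step 3: the quotas.** Suppose that a block holds a fixed $b$ with $E(b)=0$, while $x$ and the mask are independent and uniform. By (8), any two distinct coordinates of $(x,y)$ are independent and uniform. In a tile other than the corner, the incoming carry is uniform and independent of the data. In the corner tile, the data are zero and the output is independent of the mask. This output is uniform in a test block and zero in an equation block.

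These statements specify the law of each tile's pattern without reference to $b$. They define such a law whether or not the formula is satisfiable. Let $w_i^\circ$ be the resulting probability that cell $i$ is active. Two tiles with a common port assign it the same probability, either $0$ or $1/2$. Thus $w^\circ$ is well defined and sums to one on every tight clique.

Let $I_0$ be the standard set with all words and masks zero. Put
$$sw=qw^\circ+(s-q)\mathbf 1_{I_0},\qquad a_i=(\lfloor sw_i\rfloor-B)^+.$$
For fixed $s$, the construction takes polynomial time.

**Step 4: completeness.** Suppose the system has a solution. Use $I_0$ in $s-q$ slots, and index the other slots by $x\in\mathbb F_2^k$. In slot $x$, use a standard set in which each block holds $x$ and the solution $b$ at its site.

It remains to choose the masks. For one block, let $z_x\in[0,1]$ be the probability that its mask is $1$ in slot $x$. The expected counts of its at most $B$ cells are affine in $z$, with coefficients in $\{0,\pm1\}$. At $z=\frac12\mathbf 1$ they equal $sw_i$.

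The set of $z\in[0,1]^q$ with these same counts is a nonempty polytope. Any vertex of it has at most $B$ fractional coordinates, and rounding them changes each count by at most $B$. Ports between blocks do not depend on the masks, so every block can be rounded separately. All quotas are then met.

**Step 5: soundness.** Suppose that a schedule has $N_i\ge a_i-r$ for all $i$. Then $D_v\le D:=B(r+B+1)$ for every block. By taking $c$ small and $s$ large, we can make $k^{3/2}D/\sqrt q$ smaller than any prescribed constant. Define
$$g_v=h_v-(s-q)\mathbf 1_{\{0\}},\qquad \alpha_v(b)=\frac1q\sum_xg_v(x,b),\qquad \mu_v(x,b)=g_v(x,b)-\alpha_v(b).$$
Then $\sum_b\alpha_v(b)=1$ and $\mu_v\in\mathcal Z$. Inequality (5) becomes
$$|\langle g_v,P_v\rangle-qw^\circ_{o(v)}|\le5D.\tag{9}$$

In a test block, $P_v$ is balanced and $w^\circ_{o(v)}=1/2$. Hence $|\langle\mu_v,f_v\rangle|=|\langle g_v,f_v\rangle|\le10D$. For adjacent blocks in one patch, Proposition 5 gives $\|g_v-g_{v'}\|_1\le16D$, and so
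$$\|\alpha_v-\alpha_{v'}\|_1\le16D/q,\qquad\|\mu_v-\mu_{v'}\|_1\le32D.\tag{10}$$
By (1), each patch contains a block $v^*$ with $\|\mu_{v^*}\|_2\le Ck^{3/2}D\le\sqrt q/100$.

For each $b$, the $q-1$ entries $g_{v^*}(x,b)$ with $x\ne0$ are nonnegative integers. Thus $\alpha_{v^*}(b)$ is within $1/90$ of a nonnegative integer. These eight numbers sum to one, so $\|\alpha_{v^*}-\mathbf 1_{\{b^*\}}\|_1\le8/90$ for some $b^*$. Every block of the patch is at most $2L\le C\sqrt q$ steps from $v^*$. By (10),
$$\|\alpha_v-\mathbf 1_{\{b^*\}}\|_1\le1/10\quad\text{throughout the patch}.$$

Assign $b^*$ to the site. In an equation block, (9) gives $E(b^*)\le1/10+5D/q<1$, so the equation holds. Now take adjacent blocks in two patches whose sites must agree on $b_i$. By (8), this bit is a function of their shared coordinates. Proposition 5 shows that the two assigned bits differ by at most $2/10+8D/q<1$, so they are equal. The formula is therefore satisfiable.

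The last assertion of the theorem follows by deleting $r$ slots from a schedule of length $s+r$. ∎

## V. Multi-cell Scheduling Strategy

The strategy of [1] tests in each slot whether the remaining quotas can be met. By Theorem 3, that test is NP-hard in hexagonal networks, even approximately. We instead let the thresholds respond to each user's deficit.

**Definition 5 (Exponential Threshold Strategy).** Given $w\in\Lambda(G)$ and $s\ge2$, put $\eta=\frac18\sqrt{(\log s)/s}$ and $\lambda_{i,0}=\eta$. In slot $t$, activate
$$I_t\in\arg\max_{I\in\mathsf V}\Big(R_t(I)+\sum_{i\in I}\lambda_{i,t-1}\Big).$$
Let $x_{i,t}$ indicate whether $i\in I_t$, and update
$$\lambda_{i,t}=\lambda_{i,t-1}\exp\big(\eta(w_i-x_{i,t})-3\eta^2\big).$$

**Theorem 4.** *Suppose that, for all $r\geq0$, every ball of radius $r$ in $G$ has at most $\beta(r+1)^d$ users, where $d\in\mathbb N$. Let the utilities be as in Definition 4. For every channel realization, every user $j$ and every $t\le s$, the strategy satisfies*
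$$\sum_{t'\le t}x_{j,t'}\ge tw_j-C_{\beta,d}\sqrt{s\log s}.$$
*Its utility is at least $U^*(w)-n/s$.*

*Proof.* Since $e^u\le1+u+u^2$ for $|u|\le1$, and $\eta\le1/8$, we have
$$\lambda_{i,t}\le\lambda_{i,t-1}\big(1+\eta(w_i-x_{i,t})-\eta^2\big).\tag{11}$$

Fix $j$. Let $\mathcal B_r$ be the ball of radius $r$ around $j$, with $\mathcal B_{-1}=\emptyset$. Put $K_i=(1-\eta)^{\mathrm{dist}(i,j)}$ and $\Psi_t=\sum_iK_i\lambda_{i,t}$. The growth condition gives
$$M:=\sum_iK_i=\sum_{r\ge0}\eta(1-\eta)^r|\mathcal B_r|\le d!\,\beta\eta^{-d}.$$

For any $J\in\mathsf V$, the set $(I_t\setminus\mathcal B_r)\cup(J\cap\mathcal B_{r-1})$ is independent and differs from $I_t$ only inside $\mathcal B_r$. Compare its score with that of $I_t$, and average over $J$ with $\mathbb E\mathbf 1_J=w$. This yields
$$\sum_{i\in\mathcal B_r}(\lambda_{i,t-1}x_{i,t}+1)\ge\sum_{i\in\mathcal B_{r-1}}\lambda_{i,t-1}w_i.\tag{12}$$
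Multiplying by $\eta(1-\eta)^r$ and summing over $r\ge0$ gives
$$\sum_iK_i\lambda_{i,t-1}(w_i-x_{i,t})\le\eta\Psi_{t-1}+M.$$
With (11), we obtain $\Psi_t\le\Psi_{t-1}+\eta M$. Thus $\lambda_{j,t}\le\eta M(t+1)$. Taking logarithms,
$$\sum_{t'\le t}(w_j-x_{j,t'})\le3\eta t+\eta^{-1}\log\big(M(t+1)\big)\le C_{\beta,d}\sqrt{s\log s}.$$

For the utility, note that $R_t$ is independent of the thresholds $\lambda_{i,t-1}$. Comparing $I_t$ with any rule admissible in the definition of $U^*(w)$, and using (11), we get
$$\mathbb ER_t(I_t)\ge U^*(w)+\mathbb E\sum_i\lambda_{i,t-1}(w_i-x_{i,t})\ge U^*(w)+\frac1\eta\,\mathbb E\sum_i(\lambda_{i,t}-\lambda_{i,t-1}).$$
The sum over $t\in[s]$ is at least $sU^*(w)-n$. ∎

**Remark 2.** If $\underline w$ has slack $\epsilon_s=C_{\beta,d}\sqrt{(\log s)/s}$, running the strategy with $w=\underline w+\epsilon_s\mathbf 1$ meets every lower demand with certainty. Hexagonal networks have $\beta=3$ and $d=2$. For them, Theorem 1(b) shows that the required slack is optimal up to logarithmic factors.

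The maximization in Definition 5 ranges over the whole network. For fixed $s$, a local version gives the algorithmic counterpart of Theorem 3.

**Corollary 2.** *Fix $s\ge2$. Suppose that a hexagonal network is given by its lattice coordinates, with integer quotas $a\in s\Lambda(G)$. A schedule of length $s$ with $N_i\ge a_i-C\sqrt{s\log s}$ for all $i$ can be found in time polynomial in $n$. So can a schedule of length at most $s+C\sqrt{s\log s}$ that meets all quotas.*

*Proof.* Run the strategy with $w=a/s$ and $R_t=0$, with one change. Let $\ell=\lceil\sqrt s\rceil$. In slot $t$, mute every cell having a coordinate congruent to $t$ modulo $\ell$, and replace its $w_i$ by zero for that slot.

The unmuted components have fewer than $s$ cells, so each can be optimized by exhaustive search. The thresholds lie in a finite set depending only on $s$, so the comparisons can be tabulated.

Inequality (12) remains true after restricting $J$ to the unmuted cells, and the proof of the fairness bound applies unchanged. Each cell is muted at most $2\ell$ times, which adds at most $2\ell$ to its shortfall. The second claim follows by cycling through the three color classes. ∎

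## VI. Conclusion

Interference between cells changes the cost of short-term fairness. The worst-case shortfall is bounded in a single cell and in networks of bounded degree and treewidth. In large hexagonal networks it is $\sqrt s$ up to logarithmic factors. For fixed large $s$, and unless P $=$ NP, this is also the best additive guarantee that polynomial-time algorithms can give on feasible hexagonal instances.

Two questions remain open. The first is the correct power of the logarithm. The second is whether bounded degree alone, without an excluded minor or a growth condition, guarantees a feasible window-length that depends only on the degree and the slack.
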